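\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\usepackage{natbib}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator{\Wealth}{Wealth}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Regret Is Necessary for Order-Invariant\\ Concentrations and Confidence Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regret bound for an online algorithm can be turned into a confidence sequence for a conditional mean, and the resulting sets do not depend on the order of the observations. We prove a converse. For observations in any bounded symmetric subset of a Banach space, \emph{every} order-invariant confidence set built from $n$ samples has, on some \emph{i.i.d.}\ data, width at least a constant times the minimax regret per round at horizon $n\ln^2 n$. Hence, the regret reduction is optimal among all order-invariant methods up to one logarithm, and these methods can be uniformly consistent exactly when no-regret learning is possible. An analogous converse holds for the log wealth of portfolios. For tests, the horizon $n\ln^2n$ is sharp: under martingale dependence, two-sample testing on $d$ categories takes $\Theta(d/\ln^2 d)$ samples from the counts alone, against $O(d^{2/3})$ from the ordered data. The proof shows that a shuffled martingale can imitate an i.i.d.\ sample whose mean is far from zero.
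\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider the problem of estimating $\mu$ from bounded random vectors $X_1,X_2,\dots$ that satisfy
\begin{equation}
\label{eq:assumption}
\E[X_t\mid X_1,\dots,X_{t-1}]=\mu~.
\end{equation}
A $(1-\delta)$-level \emph{confidence sequence} consists of sets $I_t=I_t(X_1,\dots,X_t)$ with $\Pr\{\mu\in I_t,\ \forall t\}\ge1-\delta$ under every process of this kind.

For scalar data, \citet{OrabonaJ24} discard a candidate mean when the log wealth of the best constant bet against it exceeds $\ln\frac1\delta$ plus the regret of universal portfolio. They argue that regret minimization is the right principle for building confidence sequences. They also stress that the wealth they use is \emph{order-invariant}, so that the conclusion does not depend on the accident of how the sample was arranged. In support, they recall a theorem of \citet{Ville39}: on a coin, every order-invariant betting strategy is a mixture of constant bets. Order invariance is moreover forced on anyone who keeps only counts or pooled records.

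Here we ask whether these two themes, regret and order invariance, are tied together. There is reason to doubt it. Regret is a worst case over all sequences, whereas one usually wants validity under \eqref{eq:assumption} but small width only on i.i.d.\ data. In one dimension the difference is minor. In high dimension, the i.i.d.\ estimation error can be $O(n^{-1/2})$ while the regret per round does not decrease at all. One would then expect some better statistic to escape the regret.

We show that no order-invariant statistic does. Our contributions are the following.
\begin{itemize}
\item Every order-invariant confidence set has width $\Omega(\Regret_N/N)$ on some i.i.d.\ sample of size $n$, where $N\approx n\ln^2n$ and $\Regret_N$ is the minimax regret of online linear optimization (Theorem~\ref{thm:main}). The regret reduction gives $O(\Regret_n/n)$, which is larger by at most a factor $O(\ln n)$.
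\item Uniformly shrinking order-invariant confidence sequences exist if and only if the regret is sublinear. On the unit ball of a Banach space, this means that the space is superreflexive (Corollary~\ref{cor:iff}).
\item The factor $\ln^2 n$ in the horizon is exact for tests. As a result, we find the sample complexity of two-sample testing from counts under martingale dependence (Theorem~\ref{thm:sharp}).
\item In every symmetric market, comparing the best log wealth in hindsight with a regret bound is a near-optimal order-invariant test, where alternatives are measured by their growth rate (Theorem~\ref{thm:portfolio}).
\end{itemize}
Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:def} fixes the definitions. The results are stated in Sections~\ref{sec:main} and~\ref{sec:portfolio}, and the longer proofs are collected in Section~\ref{sec:proofs}. Section~\ref{sec:disc} discusses their limits.

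\section{History and Related Work}
\label{sec:rel}

\paragraph{Betting and confidence sequences}
The link between betting and probability goes back to \citet{Ville39}, and universal portfolios to \citet{Cover91} and \citet{CoverO96}. \citet{JunO19} and \citet{OrabonaJ24} derived time-uniform concentrations from the regret of betting algorithms, while \citet{WaudbySmithR24} developed many order-dependent strategies. \citet{RyuW24} and \citet{MartinezR24} treat vector data.

The known optimality results for betting on a bounded mean are mostly scalar. \citet{ShekharR23b} prove width lower bounds from i.i.d.\ instances, \citet{Clerico24} characterizes the admissible e-processes, and \citet{AgrawalR26} sharpen the regret of mixtures on typical paths. At a fixed sample size, Gaffke's interval is order-invariant and efficient under independence \citep[see][]{MingRSWW26}, but it is not valid under \eqref{eq:assumption}. \citet{MartinezR26} attain Gaussian efficiency under \eqref{eq:assumption} with sequentially chosen bets.

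\paragraph{Equivalences between regret and concentration}
The closest earlier work is by \citet{RakhlinS17}, who showed that regret bounds are equivalent to tail bounds for the norm of a martingale. They build on sequential Rademacher complexity \citep{RakhlinST15} and on its relation to martingale type \citep{Pisier75,SrebroST11}. \citet{AlonBDMNY21} prove a related equivalence for random subsamples of an adversarial stream.

These results concern \emph{one statistic}, the empirical mean, on \emph{worst-case dependent data}. They leave open that a confidence set could inspect the sample, recognize that it looks i.i.d., and be much narrower in that case. Our lower bound covers \emph{all} order-invariant procedures and holds on \emph{i.i.d.\ data}. In spirit, it is closer to the theorem that private learning requires online learnability \citep{AlonBLMM22}, although the proofs are unrelated.

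\paragraph{Inference from pooled data}
With i.i.d.\ data and a fixed distance, two distributions on $d$ categories can be compared from their counts with $\Theta(d^{2/3})$ samples \citep{ChanDVV14}. Hiding informative rare categories among uninformative frequent ones is the classical idea behind the lower bound \citep{BatuFRSW13,Valiant11}, and we use it too.

\citet{GargPSV23} showed that pooling samples from heterogeneous independent sources makes uniformity testing need linearly many samples. The preprint \citet{TwoHist26} compares estimation from pooled records and from ordered logs of adaptively collected data. We are not aware of an earlier result that identifies the cost of pooling with a regret. When the order is available, \citet{ShekharR23a} obtain two-sample tests by learning the bets from past data.

\paragraph{Embedding by stopping times}
Our construction stops a fair random walk so that its final position has nearly a prescribed law. For this we use the filling scheme and the comparison of potentials from the theory of Skorokhod embedding \citep{ChaconO60,Rost71}. The new step is the choice of a target law that can be embedded approximately, although it cannot be embedded exactly.

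\section{Setting and Definitions}
\label{sec:def}

\paragraph{Observations}
Let $\cX$ be a closed subset of a separable Banach space, with $\cX=-\cX$, $0\in\cX$, and $\sup_{x\in\cX}\|x\|=1$. All observations take values in $\cX$. We call a sequence \emph{fair} if it satisfies \eqref{eq:assumption} with $\mu=0$. We write $[x]$ for the point mass at $x$, and $\mu_Q$ for the mean of a distribution $Q$.

\paragraph{Tests and confidence sets}
A \emph{level-$\delta$ test} is a Borel function $\phi:\cX^n\to[0,1]$ whose expectation is at most $\delta$ on every fair sequence. Its \emph{power} $Q^n\phi$ is its expectation on $n$ i.i.d.\ draws from $Q$. A \emph{$(1-\delta)$-level confidence set} $I_n$ contains $\mu$ with probability at least $1-\delta$ whenever \eqref{eq:assumption} holds.

A test or set is \emph{order-invariant} if permuting the observations leaves it unchanged. A confidence sequence is order-invariant if each $I_t$ is. This is a property of the sets before any intersection over time is taken.

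\paragraph{Online linear optimization}
In round $t$, an algorithm chooses $\lambda_t$ in the dual unit ball as a function of $x_1,\dots,x_{t-1}$. It then sees $x_t\in\cX$ and gains $\ip{\lambda_t}{x_t}$. The best constant choice gains $\|\sum_t x_t\|$, so the minimax regret is
\[
\Regret_n:=\inf_{\text{algorithms}}\ \sup_{x_1,\dots,x_n\in\cX}\ \Big\|\sum_{t=1}^n x_t\Big\|-\sum_{t=1}^n\ip{\lambda_t}{x_t}~.
\]
Throughout the paper, the sample size $n\ge1$ is paired with the horizon
\[
N:=\lceil n\ln^2(en)\rceil~.
\]

\section{A Regret Lower Bound for Every Order-Invariant Confidence Set}
\label{sec:main}

Our main theorem only assumes validity at one sample size, so it applies in particular to each set of a confidence sequence.

\begin{theorem}
\label{thm:main}
Let $\delta\in(0,1)$, $\theta\in(0,1/8]$, and
\[
\rho_n=\frac{\theta^2}{6}\cdot\frac{\Regret_N}{N}~.
\]
\begin{enumerate}
\item[(a)] For every order-invariant level-$\delta$ test $\phi$ on $n$ observations, there is a finitely supported $Q$ with $\|\mu_Q\|\ge\rho_n$ and $Q^n\phi\le\delta+7\theta$.
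\item[(b)] For every order-invariant $(1-\delta)$-level confidence set $I_n$, there is a finitely supported $Q$ such that, on i.i.d.\ draws from $Q$, the diameter of $I_n$ is at least $\rho_n$ with probability at least $1-2\delta-7\theta$.
\end{enumerate}
Moreover, $\Regret_N/N\ge\Regret_n/(8n\ln(en))$.
\end{theorem}

\paragraph{Derivation of the lower bound}
A large regret means that some fair sequence $X_1,\dots,X_N$ has a large empirical mean. Its empirical distribution is then a candidate for $Q$. If $N\gg n^2$, then $n$ draws from this $Q$ are likely to have distinct indices. Sorted by index, they form a random subsequence of a fair sequence, which is again fair. An order-invariant test cannot notice the sorting, so it has no power.

This simple argument squares the horizon. When $N$ is close to $n$, some indices are drawn repeatedly, and a repeated observation is not fair. The remedy is optional stopping. Having produced $X_t$, a fair sequence can continue with random signs $\pm X_t$ and stop when the counts look biased. Occasionally this takes very long. We make the long runs look natural by adding to $Q$ symmetric atoms with heavy-tailed masses, which leave its mean unchanged. This gives the following simulation theorem, from which all our lower bounds follow.

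\begin{theorem}
\label{thm:sim}
Let $\theta\in(0,1/8]$ and let $X_1,\dots,X_N$ be a fair sequence. There are random weights $\omega_1,\dots,\omega_N,\kappa\ge0$, jointly independent of this sequence and with $\E\,\omega_t\le1$, such that
\begin{equation}
\label{eq:Q}
Q=\frac{\theta}{N}\sum_{t=1}^N\left([X_t]+\omega_t\,\frac{[X_t]+[-X_t]}{2}\right)+\kappa\,[0]
\end{equation}
is a probability distribution with the following property. There is a fair sequence $Y_1,\dots,Y_n$ such that, for every order-invariant Borel $\phi:\cX^n\to[0,1]$,
\[
\big|\E\,\phi(Y_1,\dots,Y_n)-\E\,Q^n\phi\big|\le5\theta~.
\]
\end{theorem}
Observe that $\mu_Q=\frac\theta N\sum_{t=1}^NX_t$. Theorems~\ref{thm:sim} and~\ref{thm:main} are proved in Sections~\ref{sec:proof_sim} and~\ref{sec:proof_main}.

\paragraph{The regret reduction is near-optimal}
The matching upper bound is essentially known \citep{RakhlinS17}. We include a proof in Section~\ref{sec:proof_upper}.

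\begin{proposition}
\label{prop:upper}
The closed ball centered at the empirical mean with radius $4\Regret_n/n+\sqrt{2\ln(1/\delta)/n}$ is a $(1-\delta)$-level confidence set. The closed balls centered at the running empirical means with radii
\[
\frac{8\Regret_t}{t}+2\sqrt{\frac1t\ln\frac{\log_2^2(4t)}{\delta}}
\]
form a $(1-\delta)$-level confidence sequence.
\end{proposition}

We always have $\Regret_n\ge\sqrt{n/2}$ (Lemma~\ref{lemma:rad}). So, for fixed $\delta<1/2$, the best worst-case i.i.d.\ width of an order-invariant confidence set lies between constant multiples of
\[
\frac{\Regret_n}{n\ln(en)}\qquad\text{and}\qquad\frac{\Regret_n}{n}~.
\]
The constants depend only on $\delta$, and not on $\cX$, the norm, or the dimension.

\begin{corollary}
\label{cor:iff}
Let $\delta<1/2$. There is an order-invariant $(1-\delta)$-level confidence sequence whose diameter tends to zero in probability, uniformly over i.i.d.\ laws on $\cX$, if and only if $\Regret_n=o(n)$. When $\cX$ is the unit ball, this holds if and only if the space is superreflexive.
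\end{corollary}
\begin{proof}
Sufficiency is Proposition~\ref{prop:upper}. For necessity, apply Theorem~\ref{thm:main}(b) with $2\delta+7\theta<1$ to get $\Regret_N/N\to0$. By Lemma~\ref{lemma:rad}, the regret is within a factor $2$ of the subadditive sequence $\Rad_n$, so Fekete's lemma gives $\Regret_n=o(n)$. On the unit ball, $\Rad_n=o(n)$ is a classical characterization of superreflexivity \citep{Pisier75,Pisier16}.
\end{proof}

\begin{remark}[Why regret rather than mixtures?]
Ville's theorem might suggest that mixtures of constant bets are all that an order-invariant method needs. They are not. Let $\cX$ be the unit ball of $\ell_2$, and let $F$ be any prior on bets $\|\lambda\|\le1$ against the mean $0$. On the constant sample $e_j,\dots,e_j$, the wealth is $\int(1+\lambda_j)^n\,dF(\lambda)$, which tends to $1$ as $j\to\infty$ by dominated convergence. So, for every $n$, the mixture fails to reject a mean at distance $1$. In contrast, $\Regret_n=O(\sqrt n)$ here, and Proposition~\ref{prop:upper} gives width $O(n^{-1/2})$.
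\end{remark}

\subsection{What Is Gained by Using the Order}

If order invariance is dropped, the regret disappears, even though validity under \eqref{eq:assumption} is retained. A standard sample splitting argument shows this.

\begin{proposition}
\label{prop:split}
For $2^k\le t<2^{k+1}$ and $k\ge1$, let $h=2^{k-1}$, and let $a$ and $b$ be the averages of $X_1,\dots,X_h$ and of $X_{h+1},\dots,X_{2h}$. The closed balls centered at $a$ with radii $\|a-b\|+\sqrt{2\ln(k(k+1)/\delta)/h}$ form a $(1-\delta)$-level confidence sequence for $t\geq2$. On i.i.d.\ data, $\E\|a-b\|\le2\,\E\|a-\mu\|$.
\end{proposition}
\begin{proof}
Fix $\xi>0$. From a countable norming subset of the dual ball, take the first $\lambda$ with $\ip{\lambda}{a-\mu}\ge\|a-\mu\|-\xi$. Then $\|a-\mu\|\le\|a-b\|+\ip{\lambda}{b-\mu}+\xi$. Since $\lambda$ depends only on the first $h$ observations, the Azuma--Hoeffding inequality gives $\Pr\{\ip{\lambda}{b-\mu}>r\}\le e^{-hr^2/2}$. Let $\xi\to0$ and take a union bound over $k$. The last claim is the triangle inequality.
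\end{proof}

The gap can be as large as possible. In the nonreflexive space of type $2$ of \citet{James78}, Proposition~\ref{prop:split} gives expected width $O(\sqrt{\ln\ln t/t})$ for all i.i.d.\ laws on the unit ball. By Corollary~\ref{cor:iff}, no order-invariant confidence sequence shrinks uniformly.

The same happens in an everyday problem. In a two-arm experiment, encode an arm $s\in\{-1,1\}$ and an outcome $y\in\{1,\dots,K\}$ as $x=s\,(\mathbf 1\{y\le j\})_{j\le K}\in\ell_\infty^K$, and a missing outcome as $0$. A confidence set for $\mu$ is then a Kolmogorov--Smirnov band for the difference between the arms. Proposition~\ref{prop:split} gives expected width $O(\sqrt{\ln\ln t/t})$ on i.i.d.\ data, whatever $K$ is.

Now let $K\ge2^N$. Draw the signs fairly and choose the outcomes by binary search, moving right after a plus and left after a minus. All pluses end up to the left of all minuses, so $\Regret_N\ge N/2$. By Theorem~\ref{thm:main}, every order-invariant band has width bounded below by a constant on some i.i.d.\ data.

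\subsection{The Horizon $n\ln^2n$ Is Exact}

On the real line, the upper bound $\Regret_n/n\asymp n^{-1/2}$ is tight. We now show that for tests the lower bound can be tight as well. Let $\cX_d=\{0,\pm e_1,\dots,\pm e_d\}\subset\ell_1^d$. This is two-sample testing on $d$ categories: the sign is the arm, and the category may depend on the past in any way.

\begin{theorem}
\label{thm:sharp}
There are universal constants $c,C,\epsilon_0>0$ such that the following holds for $\delta\in(0,1/4]$, $\epsilon\in(0,\epsilon_0]$, and all $d\ge d_0(\epsilon,\delta)$. Consider level-$\delta$ tests on $\cX_d$ with power at least $3/4$ against every $Q$ with $\|\mu_Q\|_1\ge\epsilon$. The smallest sample size $n^*$ of an order-invariant such test satisfies
\[
c\,\frac{d}{\epsilon^2\ln^2d}\le n^*\le C\,\frac{d}{\epsilon^2\ln^2d}~.
\]
Without order invariance, $C\,d^{2/3}\epsilon^{-4/3}\ln^{1/3}(1/\delta)$ observations suffice.
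\end{theorem}

The proof is in Section~\ref{sec:proof_sharp}. Thus, the i.i.d.\ rate $d^{2/3}$ is compatible with order invariance alone \citep{ChanDVV14} and with martingale validity alone, but not with both.

On $\cX_d$ we have $\Regret_m\ge m$ for $m\le d$, while $\epsilon$ in Theorem~\ref{thm:sharp} can be arbitrarily small. Hence, Theorem~\ref{thm:main}(a) is false for any horizon $o(n\ln^2n)$, whatever positive constant replaces $\theta^2/6$.

\section{Optimal Growth Rates with Portfolio Algorithms}
\label{sec:portfolio}

Norms ignore the variance of the data, whereas log wealth adapts to it. We now prove the converse on this finer scale. In this section, $\cX$ is a compact set spanning $\R^d$, and no constant depends on $d$. The allowed bets are $\Lambda=\{\lambda:|\ip{\lambda}{x}|\le1\ \forall x\in\cX\}$. A portfolio algorithm chooses $\lambda_t\in\Lambda$ as a Borel function of the past, and its wealth is $\Wealth_n=\prod_{t\le n}(1+\ip{\lambda_t}{x_t})$. Define
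\[
L_n=\max_{\lambda\in\Lambda}\sum_{t=1}^n\ln(1+\ip{\lambda}{x_t}),\qquad G(Q)=\max_{\lambda\in\Lambda}\ \E_{X\sim Q}\ln(1+\ip{\lambda}{X})~.
\]
Here $L_n$ is the statistic of \citet{OrabonaJ24}, and $G(Q)$ is the optimal growth rate under $Q$.

For testing up to constants, an algorithm only needs to secure a constant fraction of $L_n$. Accordingly, we use the relaxed regret
\[
R_n:=\inf_{\text{algorithms}}\ \sup_{x_1,\dots,x_n\in\cX}\ L_n-12\ln\Wealth_n~.
\]
Since $L_n\ge0$, this is at most $12$ times the ordinary minimax portfolio regret.

\begin{theorem}
\label{thm:portfolio}
Let $\delta\in(0,1)$ and $\theta\in(0,1/8]$.
\begin{enumerate}
\item[(a)] Every fair sequence satisfies $\Pr\{\max_{t\le n}L_t>R_n+12\ln\frac1\delta\}\le\delta$. The order-invariant test that rejects when $L_n>R_n+12\ln\frac1\delta$ has power at least $1-\delta$ whenever
\[
G(Q)\ge\frac{4R_n+52\ln(1/\delta)}{n}~.
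\]
\item[(b)] Every order-invariant level-$\delta$ test on $n$ observations has power at most $\delta+10\theta$ against some finitely supported $Q$ with
\[
G(Q)\ge\frac{\theta^3}{64}\cdot\frac{R_N}{N}~.
\]
\end{enumerate}
Moreover, $R_N\geq R_n$, and $R_N\ge d/9$ when $N\ge d^3$.
\end{theorem}

The proof is in Section~\ref{sec:proof_portfolio}.

\paragraph{Optimality of universal portfolio}
With the uniform prior on $\Lambda$, universal portfolio has ordinary regret at most $d\ln(n+1)+1$, by the shrinking argument of \citet{BlumK99}. By \eqref{eq:power} below, the test built from this bound detects growth rates of order $(d\ln n)/n$ at fixed $\delta$. For $N\ge d^3$, Theorem~\ref{thm:portfolio}(b) shows that no order-invariant test detects all growth rates above a small constant times $d/(n\ln^2n)$. So the linear dependence on $d$ is necessary in \emph{every} symmetric market. In particular, the $\sqrt d/n$ rate familiar from chi-squared tests is out of reach.

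\section{Proof of Our Results}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:sim}}
\label{sec:proof_sim}

We first solve the problem for a single coin. Consider the walk on $\{0,1,2,\dots\}^2$ that adds $(1,0)$ or $(0,1)$ at each step, with equal probabilities. The \emph{level} of $w=(a,b)$ is $|w|=a+b$.

\begin{lemma}
\label{lemma:coin}
Let $0<\eta\le1/(8\ln^2(en))$. There is a random variable $\sigma\ge0$ with $\E\,\sigma\le\eta$ and the following property. Let $\pi$ be the law of $(A,B)$, where, given $\sigma$, the variables $A\sim\Poi(\eta+\sigma/2)$ and $B\sim\Poi(\sigma/2)$ are independent. Then the walk started from $\pi_0=(1-\eta)[(0,0)]+\eta[(1,0)]$ has a randomized stopping rule, which stops by level $n+1$, whose stopped law is within total variation distance $3\eta/n$ of $\pi$.
\end{lemma}

\begin{proof}
Let $\sigma$ take values in $\{0,\dots,n+1\}$, with
\[
\Pr\{\sigma>0\}=2\eta^2,\qquad\Pr\{\sigma>k\}=2\eta^2\min\left\{1,\frac{4\ln n}{k}\right\}\quad(1\le k\le n)~.
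\]
Summing these tails gives $\E\,\sigma\le2\eta^2(1+4\ln n\,(1+\ln n))\le8\eta^2\ln^2(en)\le\eta$.

Given $\sigma$, let $\tau\sim\Poi(\sigma)$. A Poisson variable with integer mean has that mean as its median \citep{Choi94}, so
\begin{equation}
\label{eq:tau}
\Pr\{\tau>k\}\ge\tfrac12\Pr\{\sigma>k\}~.
\end{equation}
By Poisson splitting, $\pi$ is the law of the walk after $\tau$ steps from $(J,0)$, where $J\sim\Poi(\eta)$, $\tau$, and the steps are independent.

\textbf{Step 1: comparing the potentials.}
Let $g(v,w)$ be the probability that the unstopped walk from $v$ visits $w$, time zero included. Let $g(\pi,w)=\sum_v\pi(v)g(v,w)$. Fix $w=(a,b)$ at a level $k\le n$. Put $\beta=(a-b)/k$ if $k\geq1$, and $\beta=-1$ if $k=0$.

We have $g(0,w)=\binom ka2^{-k}$. For $j\le a$,
\[
g((j,0),w)=g(0,w)\,2^j\,\frac{a(a-1)\cdots(a-j+1)}{k(k-1)\cdots(k-j+1)}\le g(0,w)(1+\beta)^j,
\]
and for $j>a$ the left-hand side is zero. The bound is an equality when $j\le1$. A walk that first takes $\tau$ steps can visit $w$ from then on only if $\tau\le k$. Averaging over the starting point therefore gives
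\begin{equation}
\label{eq:potentials}
g(\pi_0,w)=g(0,w)(1+\eta\beta),\qquad g(\pi,w)\le g(0,w)\,e^{\eta\beta}\,\Pr\{\tau\le k\}~.
\end{equation}

Call $w$ \emph{typical} if $k=0$ or $\beta^2\le4\ln n/k$. For typical $w$, \eqref{eq:tau} gives $\Pr\{\tau\le k\}\le1-\eta^2\beta^2$. Since $e^y(1-y^2)\le1+y$ for $y\ge-1$, we obtain $g(\pi,w)\le g(\pi_0,w)$.

For every other $w$, \eqref{eq:potentials} gives
\[
g(\pi,w)-g(\pi_0,w)\le g(0,w)(e^{\eta\beta}-1-\eta\beta)\le\eta^2g(0,w)~.
\]
By Hoeffding's inequality, the sum of $g(0,w)$ over the atypical points of one level is at most $2/n^2$. Hence,
\begin{equation}
\label{eq:excess}
\sum_{|w|\le n}\big(g(\pi,w)-g(\pi_0,w)\big)_+\le\frac{2\eta^2}{n}~.
\end{equation}

\textbf{Step 2: the stopping rule.}
We define the rule level by level. For $|w|\le n$, let $m(w)$ be the probability that the walk reaches $w$ without having stopped earlier. At $w$, stop with probability $\min\{1,\pi(w)/m(w)\}$, read as $1$ if $m(w)=0$. At level $n+1$, always stop. The stopped law $\pi'$ satisfies $\pi'(w)=\min\{m(w),\pi(w)\}$ for $|w|\le n$.

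Let $D=\{w:|w|\le n,\ \pi'(w)<\pi(w)\}$, and let $V(v)$ be the probability that the unstopped walk from $v$ visits $D$. Then $V=1$ on $D$, $V=0$ above level $n$, and $V$ is harmonic for the walk outside $D$. The stopped walk never moves from a point of $D$, so optional stopping gives $\int V\,d\pi'=\int V\,d\pi_0$. Also, $\pi'=\pi$ outside $D$ on the levels up to $n$. Thus,
\[
\sum_{w\in D}(\pi(w)-\pi'(w))=\int V\,d\pi-\int V\,d\pi'=\int V\,d\pi-\int V\,d\pi_0~.
\]
Decomposing on the last visit to $D$ gives $V(v)=\sum_{w\in D}g(v,w)r(w)$, where $r(w)\in[0,1]$ is the probability of never visiting $D$ after leaving $w$. So, by \eqref{eq:excess}, the last display is at most $2\eta^2/n$.

Finally, Markov's inequality gives $\pi\{|w|>n\}\le(\eta+\E\,\sigma)/n\le2\eta/n$. Altogether, $\sum_w(\pi(w)-\pi'(w))_+\le3\eta/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Set $\eta=\theta n/N$, which satisfies the assumption of Lemma~\ref{lemma:coin}.

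\textbf{The fair sequence.}
Take $N$ independent copies of the stopped walk, independent of $X_1,\dots,X_N$. For $t=1,\dots,N$ in turn, do the following. If walk $t$ starts at $(1,0)$, emit $X_t$. Then, until the walk stops, emit $X_t$ for each step $(1,0)$ and $-X_t$ for each step $(0,1)$. After the last walk, emit zeros. Let $Y_1,\dots,Y_n$ be the first $n$ values emitted.

To check fairness, reveal at the outset all the starting points and all the auxiliary randomness of the stopping rules. Then reveal, one at a time, $X_1$, the $n+1$ potential steps of walk $1$, $X_2$, the potential steps of walk $2$, and so on. At each revelation, the value that would be emitted has conditional mean zero. Whether it is emitted, and with which index, is determined by what was revealed before. So, for bounded Borel $f$, the variable $Y_k\,f(Y_1,\dots,Y_{k-1})$ is a finite sum of martingale differences with predictable coefficients. Its expectation is zero, which proves that $Y$ is fair.

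\textbf{The i.i.d.\ sample.}
Let $(\sigma_t,A_t,B_t)$, $t\le N$, be independent copies of $(\sigma,A,B)$, independent of $X_1,\dots,X_N$. Put
\[
s=\sum_{t=1}^N(\eta+\sigma_t),\qquad \omega_t=\frac{\sigma_t}{\eta}\,\mathbf 1\{s\le n\}~.
\]
Then $\E\,\omega_t\le1$. Since $\theta/N=\eta/n$, the first term of \eqref{eq:Q} has mass $s/n$ if $s\le n$, and mass $\theta$ otherwise. We let $\kappa$ be the remaining mass.

When $s\le n$, a draw from $Q$ can be generated as follows. Choose the label $(t,+)$ with probability $(\eta+\sigma_t/2)/n$, the label $(t,-)$ with probability $\sigma_t/(2n)$, and a blank label otherwise. Then return $X_t$, $-X_t$, or $0$, respectively.

\textbf{The coupling.}
Condition on the $\sigma_t$, with $s\le n$. The number of nonblank labels in $n$ draws is $\mathrm{Bin}(n,s/n)$, whereas $\sum_t(A_t+B_t)$ is $\Poi(s)$. Given the totals, the two vectors of counts have the same multinomial law. The total variation distance between $\mathrm{Bin}(n,p)$ and $\Poi(np)$ is at most $p$ \citep{BarbourH84}. So the label counts can be coupled with $(A_t,B_t)_{t\le N}$ with failure probability at most $s/n$. If $s>n$, we declare failure, and the same bound holds. The overall failure probability is at most $\E\,s/n\le2\theta$.

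By Lemma~\ref{lemma:coin}, $(A_t,B_t)_{t\le N}$ can in turn be coupled with the final positions of the $N$ walks, with failure probability at most $3\eta N/n=3\theta$. Neither coupling involves $X_1,\dots,X_N$. When both succeed, the walks emit at most $n$ values, and $Y_1,\dots,Y_n$ is a permutation of the $n$ draws from $Q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof_main}

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent fair signs. Define $\Rad_n=\sup\E\|\sum_{t\le n}\varepsilon_tz_t\|$, where the supremum is over all \emph{trees} $z_t=z_t(\varepsilon_1,\dots,\varepsilon_{t-1})\in\cX$. This sequence is nondecreasing and subadditive, and $\Rad_1=1$. The next lemma is standard \citep{BenDavidPS09,RakhlinST15}.

\begin{lemma}
\label{lemma:rad}
For all integers $n,k\ge1$, we have $\Rad_n\le\Regret_n\le2\Rad_n$ and $\Rad_{kn}\ge\sqrt{k/2}\,\Rad_n$.
\end{lemma}
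\begin{proof}
Against $x_t=\varepsilon_tz_t$, every algorithm has expected gain zero. This gives the first inequality.

For the second, let $U_k(s)=\sup\E\|s+2\sum_{t\le k}\varepsilon_tz_t\|$, with the supremum over trees. This function is convex and $1$-Lipschitz, and $U_k\ge U_0=\|\cdot\|$. Let $\lambda$ be a subgradient of $U_k$ at $s$. For $x$ in the closed convex hull of $\cX$,
\begin{equation}
\label{eq:bellman}
U_k(s+x)-\ip{\lambda}{x}\le U_k(s+x)+U_k(s-x)-U_k(s)\le\frac{U_k(s+2x)+U_k(s-2x)}{2}\le U_{k+1}(s)~.
\end{equation}
The first two steps use convexity. The last holds on $\cX$ by conditioning on the first sign, and it extends to the closed convex hull by convexity and continuity. In round $t$, play a subgradient of $U_{n-t}$ at $x_1+\dots+x_{t-1}$. Summing \eqref{eq:bellman} bounds the regret by $U_n(0)=2\Rad_n$.

For the last claim, repeat each node of a tree for a block of $k$ signs. Then branch according to the majority sign $\varepsilon'_t$, with ties broken by the first sign of the block. The block sum equals $\varepsilon'_t|S_t|$, where $\varepsilon'_t$ is fair and independent of $|S_t|$. Khintchine's inequality gives $\E|S_t|\ge\sqrt{k/2}$. Apply Jensen's inequality conditionally on the $\varepsilon'_t$.
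\end{proof}

We also need to turn a large expectation into a large value with high probability. Let $\mathcal G$ be a uniformly bounded family of continuous functions on $\cX$ that vanish at $0$. Assume that it contains the zero function and is closed under $f\mapsto f(-\,\cdot)$. Define $\Psi(x_1,\dots,x_t)=\sup_{f\in\mathcal G}\sum_{i\le t}f(x_i)$.

\begin{lemma}
\label{lemma:renewal}
Let $M>0$ be the supremum of $\E\,\Psi$ over fair sequences of length $N$. For every $\theta\in(0,1)$, some fair sequence of length $N$ has $\Pr\{\Psi>\theta M/3\}>1-\theta$.
\end{lemma}
\begin{proof}
Let $a=\theta M/3$, and suppose that $\Pr\{\Psi>a\}\le1-\theta$ for all fair sequences. The fair sequence $(\varepsilon_1x,0,\dots,0)$ shows that $\Psi(x)\le a$ for every $x\in\cX$.

Take any fair sequence. Let $\tau_0=0$, and let $\tau_{j+1}$ be the first $t\in(\tau_j,N]$ with $\Psi(X_{\tau_j+1},\dots,X_t)>a$, or $\infty$ if there is none. Conditionally on $\tau_j\le N$, the sequence $X_t\mathbf 1\{\tau_j<t\le\tau_{j+1}\}$ is fair. Hence, $\Pr\{\tau_{j+1}\le N\}\le(1-\theta)\Pr\{\tau_j\le N\}$.

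The times $\tau_j$ thus cut the sequence into at most $1/\theta$ blocks in expectation, counting the last incomplete one. The function $\Psi$ is subadditive under concatenation, so it is at most $2a$ on each block. It follows that $M\le2a/\theta=2M/3$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lemma:renewal} with $\mathcal G$ equal to the dual unit ball, so that $M\ge\Rad_N\ge\Regret_N/2$. Feed the resulting fair sequence to Theorem~\ref{thm:sim}. The random distribution $Q$ has $\|\mu_Q\|\ge\rho_n$ with probability at least $1-\theta$, and $\E\,Q^n\phi\le\delta+5\theta$. So some realization has both $\|\mu_Q\|\ge\rho_n$ and
\[
Q^n\phi\le\frac{\delta+5\theta}{1-\theta}\le\delta+7\theta~.
\]
This proves (a).

For (b), apply (a) to $\phi=\mathbf 1\{0\notin I_n\}$. Under the resulting $Q$, the set $I_n$ contains both $0$ and $\mu_Q$ with probability at least $1-2\delta-7\theta$.

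Finally, let $\ell=\ln(en)$ and $k=\lfloor\ell^2\rfloor\ge\ell^2/2$. Lemma~\ref{lemma:rad} gives $\Regret_N\ge\Rad_{kn}\ge\frac\ell4\Regret_n$, and $N\le2n\ell^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}
\label{sec:proof_upper}

\begin{proof}
The variables $(X_i-\mu)/2$ lie in the closed convex hull of $\cX$ and have conditional mean zero. Let $S_t$ be their partial sums. By \eqref{eq:bellman}, $U_{n-t}(S_t)$ is a supermartingale that starts at $2\Rad_n$ and dominates $\|S_t\|$. Given the past, its next value lies in an interval of length $1$. By the maximal Azuma--Hoeffding inequality, with probability at least $1-\delta$,
\[
\Big\|\sum_{i=1}^t(X_i-\mu)\Big\|\le4\Rad_n+\sqrt{2n\ln(1/\delta)}\qquad\text{for all }t\le n~.
\]
This gives the first claim. For the second, when $2^{k-1}\le t<2^k$, use this bound with $n=2^k$ and error probability $\delta/(k(k+1))$. Then $n\le2t$, $\Rad_n\le2\Rad_t$, and $k+1\le\log_2(4t)$.
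\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}
\label{sec:proof_sharp}

\begin{proof}
For a distribution $Q$, write $p_j=Q(e_j)+Q(-e_j)$ and $\mu_j=Q(e_j)-Q(-e_j)$. Asymptotic statements refer to $d\to\infty$ with $\epsilon$ and $\delta$ fixed, and they are uniform in $Q$.

\textbf{Lower bound.}
Using distinct coordinates gives $\Rad_m=m$ for $m\le d$. By Lemma~\ref{lemma:rad}, it follows that $\Regret_N/N\ge\frac12\min\{1,\sqrt{d/N}\}$. Apply Theorem~\ref{thm:main}(a) with $\theta=1/16$, so that $\delta+7\theta<3/4$. A test with the required power can exist only if $\min\{1,\sqrt{d/N}\}<3072\,\epsilon$. With $\epsilon_0=1/3072$, this forces $N>d/(3072\,\epsilon)^2$, which gives the lower bound on $n^*$ for large $d$.

\textbf{An order-invariant test.}
Let $n=\lceil4200\,d/(\epsilon^2\ln^2d)\rceil$, so that $n\le d$ for large $d$. Let $A_j$ and $B_j$ count the observations equal to $e_j$ and $-e_j$. For $\beta\in(0,1)$, define
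\[
f_j^{\pm}(\beta)=(1\pm\beta)^{A_j}(1\mp\beta)^{B_j},\qquad h_j(\beta)=\tfrac12\big(f_j^+(\beta)+f_j^-(\beta)\big)~.
\]
Let $H=d^{1/4}$. For each power of two $T\in[d^{1/32},d^{1/16}]$, let $\beta_T=\sqrt{\ln d/(8T)}$. Put
\[
W=\prod_{j=1}^dh_j(\epsilon/4),\qquad Z_T=\sum_{j=1}^d\big(\min\{h_j(\beta_T),H\}-1\big)~.
\]
The test rejects if $W\ge2/\delta$ or if $Z_T\ge d^{7/8}$ for some $T$.

On a fair sequence, $W$ is the wealth of the uniform mixture of the bets in $\{\pm\epsilon/4\}^d$, so $\Pr\{W\ge2/\delta\}\le\delta/2$. Each $h_j$ is a martingale in the number of observations. So $Z_T$ is a supermartingale that starts at $0$, and its increments are at most $H$ in absolute value. Azuma's inequality gives $\Pr\{Z_T\ge d^{7/8}\}\le\exp(-d^{1/4}/2)$. Hence, the test has level $\delta$ for large $d$.

Now let $\|\mu_Q\|_1\ge\epsilon$ and $J=\{j:np_j>32/\epsilon^2\}$. Note that $|J|\le n\epsilon^2/32$.

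\textbf{Case 1: $\sum_{j\in J}|\mu_j|\ge\epsilon/2$.}
Let $\beta=\epsilon/4$ and $\lambda_j=\beta\sign(\mu_j)\mathbf 1\{j\in J\}$. If $\lambda_j\neq0$, keep only the term of $h_j$ with the sign of $\lambda_j$. Otherwise, use $h_j\ge(1-\beta^2)^{(A_j+B_j)/2}$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, we get
\[
\ln W\ge\sum_{t=1}^n\ip{\lambda}{X_t}-n\beta^2-|J|\ln2~.
\]
The right-hand side has mean at least $n\epsilon^2(\frac18-\frac1{16}-\frac1{32})=n\epsilon^2/32$ and variance at most $n$. So the power tends to $1$.

\textbf{Case 2: $\sum_{j\notin J}|\mu_j|\ge\epsilon/2$.}
Summing a geometric series gives $\sum_TT\,|\{j:np_j>T\}|\le2\sum_jnp_j\le2n$. For large $d$, there are at least $(\ln d)/32$ values of $T$. So one of them satisfies, with $\beta=\beta_T$,
\begin{equation}
\label{eq:heavy}
|\{j:np_j>T\}|\le\frac{64\,n}{T\ln d}=\frac{512\,n\beta^2}{\ln^2d}~.
\end{equation}
Each of these coordinates contributes at least $-1$ to $Z_T$.

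Next, take $j$ with $np_j\le T$, and assume by symmetry that $\mu_j\ge0$. We have
\[
\E f_j^\pm=(1\pm\beta\mu_j)^n,\qquad\E(f_j^\pm)^2=(1\pm2\beta\mu_j+\beta^2p_j)^n\le e^{2n\beta\mu_j}d^{1/8}~.
\]
If $n\beta\mu_j\le1$, the inequality $\min\{y,H\}\ge y-y^2/H$ gives
\begin{equation}
\label{eq:light}
\E\min\{h_j,H\}-1\ge\binom n2\beta^2\mu_j^2-e^2d^{-1/8}~.
\end{equation}
If $n\beta\mu_j>1$, use $h_j\ge f_j^+/2$. For fixed $p_j$, the variable $f_j^+$ is stochastically increasing in $\mu_j$, so we may lower $\mu_j$ to $1/(n\beta)$. There, $\E f_j^+/2=(1+1/n)^n/2\ge1$, and the same truncation bound gives $\E\min\{h_j,H\}-1\ge-e^2d^{-1/8}$.

For large $d$, every $j\notin J$ has $np_j\le T$ and $n\beta|\mu_j|\le32\beta/\epsilon^2\le1$, so it satisfies \eqref{eq:light}. By Cauchy--Schwarz, $\sum_{j\notin J}\mu_j^2\ge\epsilon^2/(4d)$. Combining these bounds with \eqref{eq:heavy},
\[
\E Z_T\ge n\beta^2\left(\frac{(n-1)\epsilon^2}{8d}-\frac{512}{\ln^2d}\right)-e^2d^{7/8}\ge\frac{n\beta^2}{\ln^2d}-e^2d^{7/8}\ge d^{15/16-o(1)}~.
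\]
Replacing one observation changes $Z_T$ by at most $2H$. By the Efron--Stein inequality, its standard deviation is $O(d^{3/4})$, and again the power tends to $1$.

\textbf{An order-dependent test.}
Let $\lambda_{t,j}$ be the sign of the most recent observation in $\{\pm e_j\}$ before time $t$, or $0$ if there is none. Reject if $S=\sum_{t\le n}\ip{\lambda_t}{X_t}$ exceeds $\sqrt{2n\ln(1/\delta)}$. This test has level $\delta$ by Azuma's inequality. Under $Q$, the bound $(1-p)^m\le1/(1+mp)$ and Cauchy--Schwarz give
\[
\E\ip{\lambda_t}{X_t}=\sum_{j:p_j>0}\frac{\mu_j^2}{p_j}\big(1-(1-p_j)^{t-1}\big)\ge\sum_j\frac{(t-1)\mu_j^2}{1+np_j}\ge\frac{(t-1)\epsilon^2}{d+n}~.
\]
So $\E S\ge n(n-1)\epsilon^2/(4d)$ when $n\le d$. Replacing one observation changes $S$ by at most $6$, so its variance is $O(n)$. Chebyshev's inequality gives power $3/4$ at the stated sample size.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:portfolio}}
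\label{sec:proof_portfolio}

We use the elementary inequalities
\begin{equation}
\label{eq:logs}
\ln(1+u)\le\min\left\{u-\frac{u^2}{4},\ \frac{u}{1+u/4}\right\}\quad(|u|\le1),\qquad\ln(1+u)\ge u-u^2\quad(|u|\le\tfrac12)~.
\end{equation}
Each follows by checking that the derivative of the larger side minus the smaller one has the sign of $u$.

Let $\psi(u)=u-u^2/8$ and $\Psi(x_1,\dots,x_n)=\max_{\lambda\in\Lambda}\sum_t\psi(\ip{\lambda}{x_t})$. Let $M_n$ be the supremum of $\E\,\Psi$ over fair sequences of length $n$. The next lemma turns a bound on fair sequences into a portfolio algorithm for all sequences. It follows the Bellman function approach \citep[see, e.g.,][]{FosterRS18}, with a reweighting of the rounds that supplies the curvature of the logarithm.

\begin{lemma}
\label{lemma:portfolio}
For every $n$, we have $R_n\le\frac43M_n$.
\end{lemma}
\begin{proof}
Write $\psi_x(\lambda)=\psi(\ip{\lambda}{x})\in[-\frac98,\frac78]$. For a continuous $q:\Lambda\to\R$, define
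\[
\Phi_k(q)=\sup\ \E\max_{\lambda\in\Lambda}\Big(q(\lambda)+\sum_{t=1}^k\psi_{Y_t}(\lambda)\Big),
\]
where the supremum is over finitely valued fair sequences. The functional $\Phi_k$ is convex and monotone, and it commutes with adding constants. Also, $\Phi_k\le\Phi_{k+1}\le\Phi_k+\frac78$.

Let $\Delta(x)=\Phi_k(q+\psi_x)-\Phi_{k+1}(q)$. This function is bounded, and $\Delta\ge-2$. By concatenating fair sequences, $\E\Delta(Y)\le0$ for every finitely valued $Y$ with mean zero. So the concave envelope of $\Delta$ is nonpositive at $0$, which is an interior point of the convex hull of $\cX$. A supergradient $v$ of the envelope at $0$ satisfies
\[
\Delta(x)\le\ip{v}{x}\qquad\text{for all }x\in\cX~.
\]
By symmetry of $\cX$, any such $v$ has $|\ip vx|\le2$ on $\cX$. We take the one of least Euclidean norm, which is a Borel function of $q$ because $\Delta$ is continuous in $q$. By convexity, for all $p\in[0,1]$,
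\begin{equation}
\label{eq:weighted}
\Phi_k(q+p\,\psi_x)\le(1-p)\Phi_k(q)+p\,\Phi_k(q+\psi_x)\le\Phi_{k+1}(q)+p\ip vx~.
\end{equation}

The algorithm starts from $q_0=0$. In round $t$, it computes $v_t$ for $k=n-t$ and $q=q_{t-1}$, and it bets $v_t/12\in\Lambda$. After seeing $x_t$, it sets
\[
w_t=\ip{v_t}{x_t},\qquad p_t=\tfrac34\left(1-\tfrac{w_t}{6}\right)\in[\tfrac12,1],\qquad q_t=q_{t-1}+p_t\psi_{x_t}~.
\]
Summing \eqref{eq:weighted} gives $\max_\lambda q_n(\lambda)\le M_n+\sum_tp_tw_t$. For $|u|\le1$ and $|w|\le2$,
\[
\left(1-\frac w6\right)\psi(u)\ge u-\frac{u^2+w^2}{12}-\frac{u^2}{6}=u-\frac{u^2}{4}-\frac{w^2}{12}\ge\ln(1+u)-\frac{w^2}{12}~.
\]
Therefore, $\frac34\big(L_n-\sum_tw_t^2/12\big)\le M_n+\frac34\sum_t(w_t-w_t^2/6)$. Rearranging and using \eqref{eq:logs},
\[
L_n\le\frac43M_n+\sum_{t=1}^n\left(w_t-\frac{w_t^2}{12}\right)\le\frac43M_n+12\sum_{t=1}^n\ln\left(1+\frac{w_t}{12}\right)=\frac43M_n+12\ln\Wealth_n~.\qedhere
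\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:portfolio}]
(a) Take an algorithm that attains $R_n$ up to $\xi>0$. Padding a sequence with zeros shows that $L_t\le R_n+\xi+12\ln\Wealth_t$ for all $t\le n$. This also shows that $R_n$ is nondecreasing. Apply Ville's inequality to the wealth and let $\xi\to0$ to get the first claim.

For the power, let $\lambda$ attain $G(Q)$ and put $u=\ip{\lambda}{X}$. By \eqref{eq:logs},
\[
\E\frac{1}{1+u/4}=1-\frac14\,\E\frac{u}{1+u/4}\le1-\frac{G(Q)}4~.
\]
Since $\lambda/4\in\Lambda$, independence and Markov's inequality give, for every $r$,
\begin{equation}
\label{eq:power}
\Pr\{L_n\le r\}\le e^{r}\,\E\,e^{-L_n}\le e^{r-nG(Q)/4}~.
\end{equation}
Taking $r=R_n+12\ln\frac1\delta$ proves (a).

(b) By Lemmas~\ref{lemma:renewal} and~\ref{lemma:portfolio}, some fair sequence $X_1,\dots,X_N$ has $\Psi\ge\theta M_N/3\ge\theta R_N/4$ with probability at least $1-\theta$. Let $Q$ be given by Theorem~\ref{thm:sim}. Condition on the sequence, let $\lambda$ attain $\Psi$, and put $u_t=\ip{\lambda}{X_t}$.

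The weights $\omega_t$ are independent of the sequence. So, by Markov's inequality, $\sum_t\omega_tu_t^2\le\theta^{-1}\sum_tu_t^2$ with probability at least $1-\theta$. On this event, consider the bet $\gamma\lambda$ with $\gamma=\theta/16$. By \eqref{eq:Q} and \eqref{eq:logs},
\[
G(Q)\ge\frac\theta N\sum_{t=1}^N\big(\gamma u_t-\gamma^2(1+\omega_t)u_t^2\big)\ge\frac{\theta\gamma}{N}\sum_{t=1}^N\left(u_t-\frac{u_t^2}{8}\right)=\frac{\theta^2\,\Psi}{16N}~.
\]
Hence, $G(Q)\ge\theta^3R_N/(64N)$ with probability at least $1-2\theta$. Since $\E\,Q^n\phi\le\delta+5\theta$, one of these realizations has $Q^n\phi\le(\delta+5\theta)/(1-2\theta)\le\delta+10\theta$.

It remains to show that $R_N\ge d/9$ for $N\ge d^3$. Choose $z_1,\dots,z_d\in\cX$ with the largest absolute determinant. By Cramer's rule, the dual basis $z_1^*,\dots,z_d^*$ lies in $\Lambda$. Present each $z_j$ exactly $d^2$ times with independent fair signs, whose sum we call $S_j$, and pad with zeros. The bet $\frac1{4d}\sum_j\sign(S_j)z_j^*$ belongs to $\Lambda$. So \eqref{eq:logs} and Khintchine's inequality give
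\[
\E L_N\ge\sum_{j=1}^d\left(\frac{\E|S_j|}{4d}-\frac1{16}\right)\ge d\left(\frac1{4\sqrt2}-\frac1{16}\right)\ge\frac d9~.
\]
On a fair sequence, every algorithm has $\E\ln\Wealth_N\le0$ by Jensen's inequality. Hence, $R_N\ge\E L_N\geq d/9$.
\end{proof}

\section{Discussion}
\label{sec:disc}

Validity under \eqref{eq:assumption} and order invariance each allow the i.i.d.\ rate. Together, they force the adversarial rate up to a logarithm, even when the data turn out to be i.i.d. The effect is a high-dimensional one, and on the real line our bounds are weaker than the classical ones. We close with three limits of the results.

\paragraph{Is symmetry needed?}
Some assumption on $\cX$ is. If $\cX$ consists of the unsigned vectors $(\mathbf 1\{y\le j\})_{j\le K}$, then the conditional mean determines the conditional law. So \eqref{eq:assumption} forces the data to be i.i.d., and the usual Kolmogorov--Smirnov band is valid although the regret is large. For a general set of observations, our lower bounds apply to any subset that contains a candidate mean and is symmetric around it.

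\paragraph{What about approximate invariance?}
We require exact invariance. For an arbitrary nonrandomized level-$\delta$ test, Theorem~\ref{thm:main} can be applied to the rule that rejects only when all orderings do. It then says that, with high probability under some alternative, at least one ordering fails to reject. It does not say that a typical ordering fails, and Proposition~\ref{prop:split} shows that it need not.

\paragraph{Can the remaining gaps be closed?}
We proved that the horizon $n\ln^2n$ is sharp for tests, but we do not know whether it is sharp for confidence sets. We also do not know whether Theorem~\ref{thm:portfolio}(b) holds in every market, up to logarithms, with the ordinary portfolio regret in place of $R_N$.

\end{document}
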